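# Minimax limits of constant temperature simulated annealing with normal noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alkhamis (2006) proved that simulated annealing with a constant temperature, a fixed batch size and a significance-corrected acceptance rule finds the optimum almost surely when it reports the state with the best average. We determine how much can be gained by changing the acceptance rule, the batch size or the final estimator. We assume independent normal observations of unit variance, a connected symmetric neighborhood structure with neighborhoods of comparable size, and a worst-case starting point.

Suppose that there are $K$ states, that $n$ observations are used, and that the inverse squared optimality gaps sum to at most $H$, where $H\ge K$. Unrestricted sampling gives an error exponent of order $n/H$. For annealing, the best worst-case exponent has order $n/(\sqrt K H)$ when all states are neighbors, and Alkhamis's algorithm attains it with suitable parameters. When no state has more than $K/4$ neighbors, the order is $n/(KH)$, the same as for equal allocation. If the optimal value is known, the order becomes $(n/H)\sqrt{(\log K)/\tau}$, where $\tau$ is the maximal hitting time of the neighborhood graph, provided that $\tau\le K^{2-\varepsilon}$.

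**Keywords:** Lower Bounds; Ranking and Selection; Simulated Annealing; Simulation Optimization.

## INTRODUCTION

Consider the problem

$$\min_{i\in S} f(i),\qquad f(i)=E[Y_i], \tag{1}$$

where $S$ has $K$ elements and $f$ is accessible only through simulated observations $Y_i$. Let $i^*$ be the unique minimizer and put $\Delta_i=f(i)-f(i^*)$. About $\Delta_i^{-2}$ observations are needed to separate $i$ from $i^*$. The difficulty of (1) is therefore commonly measured by a bound $H$ on $\sum_{i\ne i^*}\Delta_i^{-2}$.

Alrefaei and Andradóttir (1999) applied simulated annealing (SA) to (1) at a constant temperature. Andradóttir (1999) proposed reporting the state with the best accumulated average. Alkhamis (2006) combined these ideas with an acceptance rule that discounts statistically insignificant increases. He proved almost sure convergence even for a bounded batch size, and his experiments favored the new rule. In this algorithm the chain is not required to settle at the optimum. Its only task is to allocate the observations, which raises the question of how good an allocation an acceptance rule can produce.

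For unrestricted sampling the answer is known. Given $H$, the method of Audibert *et al.* (2010) errs with probability at most $2nK\exp(-c(n-K)/H)$ after $n$ observations. Their analysis treats bounded observations but needs only sub-Gaussian tails. Kaufmann *et al.* (2016) and Carpentier and Locatelli (2016) gave lower bounds with exponent of order $n/H$, and the latter showed that not knowing $H$ costs a factor $\log K$. Equal allocation loses a factor $K$ in the worst case.

Bouttier and Gavra (2019) and Shah (2020) gave performance guarantees for particular noisy SA algorithms with cooling. Bandit problems under other memory restrictions were studied by Cover and Hellman (1970) and by Assadi and Wang (2022). For arbitrary acceptance rules, the only earlier lower bounds in terms of $H$ that we know are the unrestricted ones above.

We improve those bounds by polynomial factors in $K$ for constant temperature SA with normal noise, and we give matching algorithms. The loss in the exponent is $\sqrt K$ for complete neighborhoods and $K$ for neighborhoods of size at most $K/4$. When the optimal value is known, the loss is at least of order $\sqrt{\tau/\log K}$. This last bound is attained when $\tau\le K^{2-\varepsilon}$, and within a factor $\sqrt{\log K}$ otherwise.

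The second section describes the algorithms and assumptions. The third proves the lower bounds and the fourth gives rules that attain them. Examples and a conclusion follow.

## ANNEALING WITH AN ARBITRARY ACCEPTANCE RULE

**Assumption 2.1:** The neighborhoods $N(i)\subset S-\{i\}$ define a connected undirected graph, and $|N(i)|\le\rho|N(j)|$ for all $i,j$. Candidates are generated with probabilities $G_{ij}=1/|N(i)|$ for $j\in N(i)$.

**Assumption 2.2:** All observations are independent, and those at $i$ are normal with mean $f(i)$ and variance 1.

Throughout, $K$ is sufficiently large in terms of $\rho$. The letters $c,C$ denote positive constants that depend only on $\rho$ unless stated otherwise.

The chain $G$ is reversible with respect to $\pi_i\propto|N(i)|$, and $1/(\rho K)\le\pi_i\le\rho/K$. Write $\zeta_j\ge0$ for the first time a chain is at $j$, and let $\tau=\max_{i,j}E_i\zeta_j$ for the chain $G$. Then

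$$K-1\le\tau\le3\rho K^2. \tag{2}$$

The first inequality holds because some mean return time $1/\pi_j$ is at least $K$. The second follows from the commute time identity, since the diameter is at most $3K/\min_i|N(i)|$. For standard facts about hitting times see Levin and Peres (2017).

**Definition 2.1:** A *scheme* consists of a batch size $L\ge1$, a measurable acceptance rule $a:\mathbb R^L\times\mathbb R^L\to[0,1]$ that is not almost everywhere zero, and an estimator $X_k^*\in S$. The estimator may be any function of the whole history. All three may depend on the graph, on $H$ and on the number of iterations $k$.

**Algorithm**

Step 1. Start at $X_0\in S$ and set $s=0$.

Step 2. Given $X_s=i$, draw a candidate $j$ with probability $G_{ij}$.

Step 3. Take a batch $y$ of $L$ new observations at $i$ and a batch $y'$ of $L$ new observations at $j$.

Step 4. Set $X_{s+1}=j$ with probability $a(y,y')$, and $X_{s+1}=i$ otherwise.

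Step 5. Increase $s$ by one. If $s<k$, return to Step 2. Otherwise report $X_k^*$.

The number of observations is $n=2Lk$. Algorithm 2 of Alkhamis (2006), with constant batch size, reports the best average and uses

$$a(y,y')=\exp\left(-[\bar D-t\hat\sigma]^+/T\right). \tag{3}$$

Here $\bar D$ and $\hat\sigma$ are the mean and standard error of the differences $y'-y$, $t$ is a critical value and $T$ is the temperature. The choice $t=0$ gives the rule of Alrefaei and Andradóttir (1999).

Let $A(x,x')>0$ be the expectation of $a$ when the two batches have means $x$ and $x'$. The chain $X_s$ moves from $i$ to $j\ne i$ with probability $G_{ij}A(f(i),f(j))$.

**Definition 2.2:** $\mathcal F$ is the class of functions with a unique minimizer and $\sum_{i\ne i^*}\Delta_i^{-2}\le H$. The subclass $\mathcal F_0$ consists of those with $\min f=0$, and represents a known optimal value. For either class,

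$$\operatorname{err}(\mathcal F)=\sup_{f\in\mathcal F}\ \max_{X_0\in S}\ P\{X_k^*\ne i^*\}.$$

## LOWER BOUNDS FOR ALL ACCEPTANCE RULES

Put $\delta=\sqrt{3/H}$. Each proof uses two functions $f,f'$ that agree outside a set $U=\{u,v\}$ and have minimizers $u$ and $v$ respectively. We call them *twins at level $x$* if

$$f(u)=f'(v)=x,\qquad f(v)=f'(u)=x+\delta.$$

Let $P,P'$ be the corresponding laws of the history, with a common initial distribution. The following lemma is the standard change of measure argument (see Kaufmann *et al.* 2016).

**Lemma 3.1.** (i) If a law $Q$ satisfies $\mathrm{KL}(Q\|P)\le D$ and $\mathrm{KL}(Q\|P')\le D$, then the error probability under $f$ or under $f'$ is at least $e^{-2D}/4$.

(ii) If with probability $q$ no state of $U$ is sampled, then one of the two error probabilities is at least $q/2$.

*Proof:* (i) By symmetry suppose that $Q\{X_k^*\ne u\}\ge1/2$. The data processing inequality gives $D\ge\frac12\log(1/P\{X_k^*\ne u\})-\log2$.

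(ii) On the stated event $P$ and $P'$ coincide, and every output is wrong for at least one of the functions. ∎

We construct $Q$ by keeping $G$ and changing the law of the batches and the decision at each ordered pair $(i,j)$ from $P_{ij}$ to some $Q_{ij}$. The chain rule gives

$$\mathrm{KL}(Q\|P)=\sum_{s<k}\sum_{i,j}Q\{X_s=i\}\,G_{ij}\,\mathrm{KL}(Q_{ij}\|P_{ij}). \tag{4}$$

Shifting the mean of one batch by $x$, while still deciding by $a$, contributes $Lx^2/2$.

### Unknown optimal value

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, the following hold for every scheme, every $H>0$ and every $k\ge1$.

(a) If $|N(i)|\le K/4$ for all $i$, then $\operatorname{err}(\mathcal F)\ge c\exp(-Cn/(KH))$.

(b) If $N(i)=S-\{i\}$ for all $i$, then $\operatorname{err}(\mathcal F)\ge c\exp(-Cn/(\sqrt KH))$.

Both bounds hold even among functions with $\max f-\min f\le C\sqrt{K/H}\log(2k)$.

*Proof:* Put $J=\lceil\log_2(2k)\rceil+2$. All the functions constructed below have the stated range.

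(a) Let $\Delta=\sqrt K\delta$ and $\omega_\ell=A(0,-\ell\Delta)/A(-\ell\Delta,0)$.

Suppose first that $1+\omega_{\ell+1}>2(1+\omega_\ell)$ for all $1\le\ell<J$. Then $\omega_J\ge2k$, so $A(-J\Delta,0)\le1/(2k)$. Choose distinct states $i_0,u,v$ with $u,v\notin N(i_0)$. Let $f(i_0)=-J\Delta$, $f(u)=-(J+1)\Delta$ and $f=0$ elsewhere, and define $f'$ with $v$ in place of $u$. Both functions lie in $\mathcal F$. Started at $i_0$, the chain makes no move with probability at least $1/2$, so Lemma 3.1(ii) gives an error of at least $1/4$.

Otherwise fix $\ell<J$ with $1+\omega_{\ell+1}\le2(1+\omega_\ell)$. Choose any $U=\{u,v\}$. Partition $S-U$ into $W$ and $M$ so that $|W|=\lfloor K/2\rfloor$ and $W$ contains all neighbors of $U$ outside $U$. Define

$$g=0\text{ on }W,\qquad g=-\ell\Delta\text{ on }M,\qquad g=-(\ell+1)\Delta\text{ on }U.$$

Let $f,f'$ be the twins at level $-(\ell+1)\Delta$ that equal $g$ outside $U$. They lie in $\mathcal F$, since $\delta^{-2}+K\Delta^{-2}\le H$.

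No edge joins $M$ to $U$. Hence the chain under $g$ is reversible, and its stationary law $\nu_i$ is proportional to $\pi_i$ on $W$, to $\omega_\ell\pi_i$ on $M$ and to $\omega_{\ell+1}\pi_i$ on $U$. Since $|W|,|M|\ge K/4$, the normalizing constant is at least $(1+\omega_\ell)/(4\rho)$. Thus $\nu\le8\rho\pi$.

Let $Q$ be the law under $g$ started from $\nu$. An iteration samples a state of $U$ with probability at most $\nu(U)+(\nu G)(U)\le C/K$. By (4), both divergences are at most $CkL\delta^2/K$, and Lemma 3.1(i) applies.

(b) Put $m=\lceil\sqrt K\rceil$, $\Delta=\sqrt m\delta$, $x_\ell=-\sqrt K\delta-\ell\Delta$ and $\alpha_\ell=A(x_\ell,0)$. The numbers $\alpha_\ell+1/k$ lie in $[1/k,2]$, so some $0\le\ell<J$ satisfies

$$\alpha_\ell+1/k\le2(\alpha_{\ell+1}+1/k). \tag{5}$$

Partition $S$ into $U$, $M$ and $W$ with $|M|=m$. Let $f,f'$ be the twins at level $x_{\ell+1}$ that equal $x_\ell$ on $M$ and $0$ on $W$. Their inverse squared gaps sum to at most $3\delta^{-2}=H$.

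Under $Q$, start uniformly on $M\cup U$ and change only the batches taken in $U$. Such a batch has mean $x_{\ell+1}$ if it is taken at the current state and the candidate lies in $W$. In every other case it has mean $x_\ell$.

By symmetry, $Q\{X_s=i\}$ has a common value $p_s$ on $U$ and a common value $q_s\le1/m$ on $M$. Put $\beta=(m+2)A(x_\ell,x_\ell)/(K-1)$ and $\kappa=|W|/(K-1)\le1$. Then

$$p_{s+1}=(1-\beta-\kappa\alpha_{\ell+1})p_s+I_s,\qquad q_{s+1}=(1-\beta-\kappa\alpha_\ell)q_s+I_s,$$

with the same term

$$I_s=\frac{Q\{X_s\notin W\}A(x_\ell,x_\ell)+Q\{X_s\in W\}A(0,x_\ell)}{K-1}.$$

Let the chain run indefinitely, multiply by $\lambda^s$ with $\lambda=k/(k+1)$, and sum over $s\ge0$. Since $p_0=q_0$,

$$\left(\tfrac1k+\beta+\kappa\alpha_{\ell+1}\right)\sum_s\lambda^sp_s=\left(\tfrac1k+\beta+\kappa\alpha_\ell\right)\sum_s\lambda^sq_s.$$

By (5), $\sum_s\lambda^sp_s\le2(k+1)/m$. As $\lambda^k\ge1/e$, it follows that $\sum_{s<k}p_s\le Ck/m$.

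The expected number of iterations with a candidate in $U$, or with the current state in $U$ and a candidate in $M$, is therefore at most $Ck/K$. Each contributes at most $L\Delta^2$ to (4). The expected number with the current state in $U$ and a candidate in $W$ is at most $Ck/m$, and each contributes at most $L\delta^2/2$. Both divergences are thus at most

$$CkL\delta^2\left(\frac mK+\frac1m\right)\le\frac{Cn}{\sqrt KH},$$

and Lemma 3.1(i) completes the proof. ∎

### Known optimal value

The preceding proof chooses the level of the optimum after seeing the rule. The next theorem fixes both functions in advance. It rests on a conflict over the batch size: large batches leave too few iterations to reach the optimum, while small batches cannot distinguish it from moderately good states. We first locate a part of the graph that is hard to reach.

**Lemma 3.2.** There are a pair $U=\{u,v\}$, a function $\varphi:S\to[0,1]$ vanishing on $U$, and a set $B$ with $|B|\ge K/(6\rho)$, such that the numbers $e_i=\sum_jG_{ij}(\varphi_i-\varphi_j)^2$ satisfy

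$$\sum_i\pi_ie_i\le C/\tau,\qquad\text{and}\qquad \varphi_i\ge1/4,\quad e_i\le C/\tau\quad\text{for }i\in B.$$

*Proof:* We have $\tau\le2\max_uE_\pi\zeta_u$ (Levin & Peres 2017, Lemma 10.2). Choose a maximizing $u$ and set $\psi_i=E_i\zeta_u/\tau\in[0,1]$. Then $\sum_i\pi_i\psi_i\ge1/2$, so $\pi\{\psi\ge1/4\}\ge1/3$. Since $\psi_u=0$ and $(I-G)\psi=1/\tau$ away from $u$,

$$\sum_{i,j}\pi_iG_{ij}(\psi_i-\psi_j)^2=2\sum_i\pi_i\psi_i\,[(I-G)\psi]_i\le2/\tau.$$

The mean return time to $u$ is $1/\pi_u$, so some neighbor $v$ has $\psi_v\le1/(\pi_u\tau)$. Let $\varphi$ equal $\psi$, except that $\varphi_v=0$. Then

$$\sum_i\pi_ie_i\le4/\tau+4\pi_v\psi_v^2\le4(1+\rho)/\tau.$$

Obtain $B$ from $\{\psi\ge1/4\}$ by removing $v$ and all states with $e_i>48(1+\rho)/\tau$. Each of the two removals loses $\pi$-mass at most $1/12$, so $\pi(B)\ge1/6$. ∎

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for every $H>0$ there are $f,f'\in\mathcal F_0$ with the following property. For every scheme and every $k\ge1$, the error probability under one of them, from some starting point, is at least

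$$c\exp\left(-C\,\frac nH\sqrt{\frac{\log K}{\tau}}\right).$$

*Proof:* Take $U,\varphi,B$ from Lemma 3.2. Put $m=\lceil\sqrt{\tau/\log K}\rceil$ and $\Delta=\sqrt m\delta$. By (2), $m\le|B|/2$. Choose $M\subset B$ with $|M|=m$, and let $W=S-(M\cup U)$.

Let $g$ equal $\Delta$ on $M\cup U$ and $\sqrt K\delta$ on $W$. Let $f,f'$ be the twins at level $0$ that equal $g$ outside $U$. They belong to $\mathcal F_0$.

Because $g$ takes only two values, its transition matrix $P^g$ is reversible for every acceptance rule. The stationary law $w_i$ is proportional to $\pi_iA(\sqrt K\delta,\Delta)$ on $M\cup U$ and to $\pi_iA(\Delta,\sqrt K\delta)$ on $W$. The set $B$ carries a fixed fraction of the $\pi$-mass of each of these two sets. Hence

$$w(B)\ge c,\qquad w_i\le C\pi_i\ \text{ on }W,\qquad w_i\le C(K/m)\pi_i\ \text{ on }S. \tag{6}$$

Put $\eta^2=2L\Delta^2$.

**Case 1: $\eta^2>1/(4\log K)$.** For $i,j\notin U$, let $R_{ij}$ be the probability that an iteration at $i$ has its candidate outside $U$ and ends at $j$. This matrix is the same under $f$, $f'$ and $g$, and it is self-adjoint for the inner product with weights $w$ on $S-U$. Since $\varphi$ vanishes on $U$,

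$$\langle\varphi,(I-R)\varphi\rangle=\sum_{i\notin U}w_i\Big[\frac12\sum_{j\notin U}R_{ij}(\varphi_i-\varphi_j)^2+\sum_{j\in U}G_{ij}\varphi_i^2\Big]\le\sum_{i\notin U}w_ie_i\le\frac C\tau. \tag{7}$$

The last step uses $e_i\le C/\tau$ on $M$ and (6) on $W$. Also $\|\varphi\|^2\ge w(B)/16\ge c$.

Let $k'$ be the even number among $k$ and $k+1$. The spectral theorem and Jensen's inequality give

$$\langle1,R^{k'}1\rangle\ge\langle\varphi,R^{k'}\varphi\rangle\ge\|\varphi\|^2\left(1-\frac{\langle\varphi,(I-R)\varphi\rangle}{\|\varphi\|^2}\right)^{k'}\ge ce^{-Ck/\tau}. \tag{8}$$

So, from some starting point, $U$ is never sampled with probability at least $ce^{-Ck/\tau}$. In the present case $k=n\Delta^2/\eta^2\le4nm\delta^2\log K$. Lemma 3.1(ii) and the choice of $m$ give the theorem.

**Case 2: $\eta^2\le1/(4\log K)$.** Let $f_0$ equal $0$ on $U$ and $g$ elsewhere. Write $P^0_{ij}$ for its law of the batches and the decision at $(i,j)$. For pairs disjoint from $U$, set $Q_{ij}=P^0_{ij}$.

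For a pair meeting $U$, put $p=A(g(i),g(j))$ and $q=A(f_0(i),f_0(j))$. The two mean vectors in $\mathbb R^{2L}$ are at distance at most $\eta$, so their likelihood ratio has $r$-norm at most $e^{(r-1)\eta^2/2}$. Hölder's inequality with $r=\eta^{-2}\ge2$, applied in both directions, yields

$$e^{-1}p^{1+2\eta^2}\le q\le e^{1/2}p^{1-\eta^2}. \tag{9}$$

If $p\ge e^{-1/\eta^2}$, then (9) gives $e^{-3}\le q/p\le e^3$, and we set $Q_{ij}=P^0_{ij}$.

If $p<e^{-1/\eta^2}$, we obtain $Q_{ij}$ from $P^0_{ij}$ by changing the acceptance probability to $p$ and keeping the conditional law of the batches given the decision. By (9), $p^2/e\le q\le\sqrt{ep}\le1/2$. Therefore

$$\mathrm{KL}(Q_{ij}\|P^0_{ij})\le p\log(1/q)+2q\le C\sqrt p\le C\left(e^{-1/(4\eta^2)}\right)^2\le\frac{C\eta^2}K\le CL\delta^2.$$

Here we used both $e^{-1/(4\eta^2)}\le4\eta^2$ and $e^{-1/(4\eta^2)}\le1/K$.

In either situation, apply the entropy inequality $E_Qh\le\mathrm{KL}(Q\|P^0)+\log E_{P^0}e^h$ to $h=\log(dP^0_{ij}/dP_{ij})$. It gives

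$$\mathrm{KL}(Q_{ij}\|P_{ij})\le2\,\mathrm{KL}(Q_{ij}\|P^0_{ij})+L\delta^2\le CL\delta^2, \tag{10}$$

and the same bound holds for $P'_{ij}$.

Let $\tilde P$ be the transition matrix under $Q$ and let $\nu$ be its stationary law. The off-diagonal entries of $\tilde P$ equal those of $P^g$ for pairs disjoint from $U$, and they are within a factor $e^3$ of them otherwise. To compare $\nu$ with $w$, define rates for $i\ne j$ by

$$\hat P_{ij}=\begin{cases}\tilde P_{ij}& i\notin U,\\ w_j\tilde P_{ji}/w_i& i\in U,\ j\notin U,\\ P^g_{ij}& i,j\in U.\end{cases}$$

These rates are reversible with respect to $w$. They differ from $\tilde P$ only in rows $u$ and $v$, and there by a factor of at most $e^6$.

By the Markov chain tree theorem (Anantharam & Tsoucas 1989), the stationary mass of $i$ is proportional to the sum, over spanning trees directed toward $i$, of the products of their rates. A tree uses at most one entry from each row. Each product therefore changes by a factor of at most $e^{12}$, and $\nu\le e^{24}w$.

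Start $Q$ from $\nu$. By (6), an iteration meets $U$ with probability at most $C(K/m)\pi(U)\le C/m$. By (4) and (10), both divergences are at most $CkL\delta^2/m$. Lemma 3.1(i) completes the proof. ∎

On a line the logarithm can be removed.

**Proposition 3.1.** Let $S=\{1,\dots,K\}$ and $N(i)=\{j:0<|i-j|\le r\}$, with $r$ fixed and $K$ large. Under Assumption 2.2, every scheme has $\operatorname{err}(\mathcal F_0)\ge c\exp(-Cn/(KH))$, with constants depending on $r$.

*Proof:* Repeat the preceding proof with $U=\{1,2\}$ and the constant function $g=\Delta=\sqrt K\delta$. Now $w=\pi$, and $p=A(\Delta,\Delta)$ is the same for all pairs.

If $\eta^2\le1/2$ and $p\ge e^{-1/\eta^2}$, the argument of Case 2 applies with $Q_{ij}=P^0_{ij}$ throughout. It bounds both divergences by $CkL\delta^2/K$.

Otherwise $p\le2\eta^2$. Take $\varphi_i=(i-r-2)^+/K$, which vanishes on $U$ and on its neighbors. Then $\|\varphi\|^2\ge c$, and the identity in (7) gives $\langle\varphi,(I-R)\varphi\rangle\le pr^2/K^2$. As in (8), $U$ is never sampled with probability at least $c\exp(-Ckp/K^2)$. Finally, $kp\le2k\eta^2=2nK\delta^2$. ∎

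## ACCEPTANCE RULES THAT ATTAIN THE BOUNDS

In this section $X_k^*$ is the sampled state with the best average, and we define $\Delta_{i^*}=\min_{j\ne i^*}\Delta_j$. We need two lemmas, both proved by standard arguments.

**Lemma 4.1.** Suppose that an irreducible chain on $S$ has stationary law $\nu$ and that $E_i\zeta_j\le b$ for all $i$. From any starting point, the probability of at most $\nu_jk/8$ visits to $j$ before time $k$ is at most $2e^{-k/(4b)}$.

*Proof:* Put $\lambda=1/(2b)\le1/2$. The Markov property gives $E_i\binom{\zeta_j}{r}\le b^r$ for every $r\ge0$, so $E_i(1+\lambda)^{\zeta_j}\le2$. The return time $\zeta_j^+$ satisfies Kac's identity $\nu_jP_j\{\zeta_j^+>s\}=P_\nu\{\zeta_j=s\}$. Hence

$$E_j(1+\lambda)^{\zeta_j^+}=1+\frac\lambda{\nu_j}E_\nu(1+\lambda)^{\zeta_j}\le e^{2\lambda/\nu_j}.$$

On the event in question, one hitting time and $\lfloor\nu_jk/8\rfloor$ return times add up to at least $k$. This has probability at most $2e^{\lambda k/4}(1+\lambda)^{-k}\le2e^{-\lambda k/2}$. ∎

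**Lemma 4.2.** Suppose that each state $j$ is sampled in at least $\mu_jk$ iterations, except with probability at most $2e^{-\gamma k}$, and that $L\mu_j\Delta_j^2\ge\gamma>0$. Then $P\{X_k^*\ne i^*\}\le3Ke^{-\gamma k/8}$.

*Proof:* Generate the observations at each state in advance. Apply the maximal inequality to the normal exponential martingale. It shows that the running average at $j$ deviates by $\Delta_j/2$ in a given direction, at some sample size of at least $L\mu_jk$, with probability at most $\exp(-L\mu_jk\Delta_j^2/8)$. An error requires a shortage of samples at some state, such a deviation upward at $i^*$, or such a deviation downward at another state. A union bound finishes the proof. ∎

Let $\Phi$ be the standard normal distribution function. By (2) there is $\theta\ge1$ with

$$\theta\,\Phi(-\theta)=\frac{\sqrt\tau}{12\sqrt\rho\,K}. \tag{11}$$

The usual normal tail bounds show that $\theta^2$ has order $\log(2+K^2/\tau)$ and that $\theta\sqrt\tau\le CK$.

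**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $H\ge K$.

(a) If $L=2$ and every candidate is accepted, which is rule (3) with $T=\infty$, then
$$\operatorname{err}(\mathcal F)\le3K\exp(-cn/(KH)).$$

(b) Let $N(i)=S-\{i\}$. Use rule (3) with $L=\lceil H/\sqrt K\rceil$, $0<T\le L^{-1/2}$ and $0\le t\le t_0$. Then, with $c$ depending on $t_0$,
$$\operatorname{err}(\mathcal F)\le3K\exp(-cn/(\sqrt KH)).$$

(c) Let $L=\lceil H/(\theta\sqrt\tau)\rceil$, and accept the candidate exactly when the new batch at the current state has mean above $\theta/\sqrt L$. Then
$$\operatorname{err}(\mathcal F_0)\le3K\exp\left(-c\,\frac nH\sqrt{\frac{\log(2+K^2/\tau)}\tau}\right).$$

The rule in (c) is a threshold form of the win-stay, lose-shift rule of Robbins (1952).

*Proof:* Note that $\Delta_j^2\ge1/H$ for every $j$. Put $z_j=\sqrt L\,(f(j)-f(i^*))$, so that $\sum_{j\ne i^*}z_j^{-2}\le H/L$.

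(a) The chain is $G$. Apply Lemma 4.1 with $b=\tau\le3\rho KH$, and then Lemma 4.2 with $\mu_j=\pi_j/8$ and $\gamma=c/(KH)$.

(b) A move from value $x$ to value $x'$ is accepted when $\sqrt L(x'-x)\le\xi$, where

$$\xi=\sqrt L\,(x'-x-\bar D)+t\sqrt L\,\hat\sigma+T\sqrt L\,\mathcal E$$

and $\mathcal E$ is an independent standard exponential variable. The first term is $N(0,2)$, the others are nonnegative, and $E\xi^2\le C$. Thus $A(x,x')\ge c$ when $\sqrt L(x'-x)\le1$, and $A(x,x')\le C/(L(x'-x)^2)$ when $x'>x$.

Suppose that $z_j\le1$. From any other state the chain moves to $j$ with probability at least $c/K$, so Lemma 4.1 holds with $b=CK$. At most $1+4\sqrt K$ states have $z_i\le2$, and the others have $z_i-z_j\ge z_i/2$. The probability of leaving $j$ is therefore at most

$$\frac1{K-1}\Big(1+4\sqrt K+C\sum_{i\ne i^*}z_i^{-2}\Big)\le\frac C{\sqrt K}.$$

Equating the stationary flows into and out of $j$ gives $\nu_j\ge c/\sqrt K$. Since $L\Delta_j^2\ge1/\sqrt K$, the choice $\mu_j=\nu_j/8$ satisfies $L\mu_j\Delta_j^2\ge c/K$.

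Suppose that $z_j>1$. Each iteration samples $j$ with conditional probability at least $1/K$. By the Chernoff bound we may take $\mu_j=1/(2K)$, with exceptional probability at most $e^{-k/(8K)}$. Again $L\mu_j\Delta_j^2\ge c/K$.

Lemma 4.2 now applies with $\gamma=c/K$, and $k/K\ge n/(4\sqrt KH)$.

(c) The chain leaves $j$ with probability $p_j=\Phi(z_j-\theta)$ and then moves according to $G$. Put $p_*=\Phi(-\theta)$. For $0\le z\le\theta$, a shift of the variable of integration gives $\Phi(z-\theta)\ge p_*e^{\theta z/2}$. For $z\ge\theta$ we have $\Phi(z-\theta)\ge1/2$. Hence $1/p_j\le2+8/(p_*\theta^2z_j^2)$ for $j\ne i^*$. By (11) and $H/L\le\theta\sqrt\tau$,

$$\sum_j\frac1{p_j}\le2K+\frac1{p_*}+\frac{8\sqrt\tau}{p_*\theta}\le CK. \tag{12}$$

The stationary law is proportional to $\pi_j/p_j$, so $\nu_j\ge c/(Kp_j)$.

For the chain $G$, the expected number of visits to $l$ before hitting $j$ is at most $\pi_l(E_l\zeta_j+E_j\zeta_l)\le2\tau\pi_l$. In the present chain each such visit lasts $1/p_l$ iterations on average. By (12), Lemma 4.1 holds with $b=C\tau$.

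We claim that $p_j\le C(\tau/K)L\Delta_j^2$ for every $j$.

- If $z_j\le1/\theta$, which includes $j=i^*$, then $p_j\le Cp_*\le C\sqrt\tau/(\theta K)$, while $L\Delta_j^2\ge1/(\theta\sqrt\tau)$.
- If $1/\theta<z_j\le1$, then $p_j\le\Phi(1-\theta)\le C/\theta^2\le Cz_j^2$.
- If $z_j>1$, then $p_j\le z_j^2$.

In the last two cases $z_j^2=L\Delta_j^2$ and $\tau/K\ge1/2$, so the claim follows. Thus $L\nu_j\Delta_j^2\ge c/\tau$, and Lemma 4.2 applies with $\gamma=c/\tau$. Finally $L\le CH/(\theta\sqrt\tau)$, so $k/\tau\ge cn\theta/(H\sqrt\tau)$. ∎

## EXAMPLES OF NEIGHBORHOOD STRUCTURES

Say that the *loss* has order $\Lambda$ if, for $H\ge K$, every scheme has error at least $ce^{-Cn/(\Lambda H)}$ and some scheme has error at most $3Ke^{-cn/(\Lambda H)}$. Theorems 3.2 and 4.1(c) give $\Lambda=\sqrt{\tau/\log K}$ on $\mathcal F_0$ whenever $\tau\le K^{2-\varepsilon}$, with constants depending also on $\varepsilon$. Table 1 combines our results with standard hitting time estimates (Levin & Peres 2017, Chapter 10).

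**Table 1:** Order of the loss for the best scheme.

| Neighborhood graph | Order of $\tau$ | Optimal value unknown | Optimal value known |
|---|---|---|---|
| Complete | $K$ | $\sqrt K$ | $\sqrt{K/\log K}$ |
| Hypercube, or cubic torus of fixed dimension at least 3 | $K$ | $K$ | $\sqrt{K/\log K}$ |
| Square torus | $K\log K$ | $K$ | $\sqrt K$ |
| Line with fixed radius | $K^2$ | $K$ | $K$ |

The last row is the neighborhood structure of the first and third test problems of Alkhamis (2006). In our model no scheme on this structure improves the worst-case exponent of equal allocation by more than a constant factor. This is compatible with gains on particular problems, such as those he reports.

Alkhamis also allows batch sizes that tend to infinity, but this cannot improve the exponent of the best-average estimator. Start at one end of an edge not containing $i^*$. With probability at least $K^{-k}$, only the two ends are ever sampled. Since $k=o(n)$, the error then decays more slowly than any exponential in $n$.

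## CONCLUSION

Under normal noise and complete neighborhoods, Alkhamis's algorithm with suitable parameters has the best order of worst-case exponent among all schemes, with or without the significance correction. That exponent is a factor $\sqrt K$ short of unrestricted sampling. With neighborhoods of size at most $K/4$ and an unknown optimal value, no scheme beats equal allocation in order. A known optimal value reduces the loss to the square root of the hitting time, up to a logarithmic factor.

For graphs other than the line with $\tau=K^{2-o(1)}$, our bounds for a known optimal value can differ by a factor of up to $\sqrt{\log K}$. Time-varying rules, and rules that use earlier batches in the acceptance decision, are outside the model.

## REFERENCES

**Alkhamis, T. M. 2006.** An efficient simulated annealing algorithm for stochastic systems. Kuwait Journal of Science and Engineering **33**(2): 47-68.

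**Alrefaei, M. H. & Andradóttir, S. 1999.** A simulated annealing algorithm with constant temperature for discrete stochastic optimization. Management Science **45**: 748-764.

**Anantharam, V. & Tsoucas, P. 1989.** A proof of the Markov chain tree theorem. Statistics and Probability Letters **8**: 189-192.

**Andradóttir, S. 1999.** Accelerating the convergence of random search methods for discrete stochastic optimization. ACM Transactions on Modeling and Computer Simulation **9**: 349-380.

**Assadi, S. & Wang, C. 2022.** Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. Advances in Neural Information Processing Systems **35**.

**Audibert, J.-Y., Bubeck, S. & Munos, R. 2010.** Best arm identification in multi-armed bandits. Conference on Learning Theory.

**Bouttier, C. & Gavra, I. 2019.** Convergence rate of a simulated annealing algorithm with noisy observations. Journal of Machine Learning Research **20**(4): 1-45.

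**Carpentier, A. & Locatelli, A. 2016.** Tight (lower) bounds for the fixed budget best arm identification bandit problem. Conference on Learning Theory; arXiv:1605.09004.

**Cover, T. M. & Hellman, M. E. 1970.** The two-armed-bandit problem with time-invariant finite memory. IEEE Transactions on Information Theory **16**: 185-195.

**Kaufmann, E., Cappé, O. & Garivier, A. 2016.** On the complexity of best-arm identification in multi-armed bandit models. Journal of Machine Learning Research **17**(1): 1-42.

**Levin, D. A. & Peres, Y. 2017.** Markov Chains and Mixing Times, second edition. American Mathematical Society, Providence.

**Robbins, H. 1952.** Some aspects of the sequential design of experiments. Bulletin of the American Mathematical Society **58**: 527-535.

**Shah, S. M. 2020.** Making simulated annealing sample efficient for discrete stochastic optimization. arXiv:2009.06188.
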